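\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Thin}{\textsc{Thin}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}

\title{Triangle Finding and Listing in CONGEST Networks\\ by the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Izumi and Le Gall proved that, in the CONGEST model, randomized algorithms can find a triangle in an $n$-node network in $O(n^{2/3}(\log n)^{2/3})$ rounds and list all triangles in $O(n^{3/4}\log n)$ rounds. The later improvements rely on expander decompositions and expander routing. We give a short, self-contained proof of both bounds, based on one deterministic procedure that is analyzed by the pigeonhole principle. When the nodes are numbered $0,\dots,n-1$, as in the original paper, a single call to the procedure leads to a listing algorithm with $O(n^{2/3})$ rounds. Repeated calls give $O(\sqrt n\log n)$ rounds, for arbitrary distinct identifiers of $O(\log n)$ bits. We also reprove, by a union bound, their $\Omega(n^{1/3}/\log n)$ lower bound for listing with error probability less than $1/32$.
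\end{abstract}

%==============================================
\section{Introduction}
%==============================================
\paragraph{Background.}
In the CONGEST model the $n$ nodes of a graph communicate over its edges in synchronous rounds, using messages of $O(\log n)$ bits. Triangle problems isolate the effect of this bandwidth limit. One exchange of adjacency lists between neighbors reveals every triangle, but in a dense graph this exchange takes a nearly linear number of rounds.

\paragraph{Triangle finding and listing.}
Izumi and Le Gall~\cite{IL17} were the first to save a polynomial factor. Their main results \cite[Theorems 1 and 2]{IL17} are the following.
\begin{itemize}
\item For every constant $\delta>0$, triangle finding can be solved in $O(n^{2/3}(\log n)^{2/3})$ rounds with probability at least $1-\delta$.
\item Triangle listing can be solved in $O(n^{3/4}\log n)$ rounds with probability at least $1-1/n$.
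\end{itemize}
Their proof calls a triangle heavy if one of its edges lies in many triangles, and it combines three randomized algorithms. The first finds a heavy triangle by sampling. The second lists heavy triangles using $3$-wise independent hashing. The third lists the other triangles using a random set of nodes and a recursive removal of ``good'' nodes.

Faster algorithms followed; see Table~\ref{table:comparison} and the survey~\cite{CH22}. Chang, Pettie and Zhang~\cite{CPZ19} listed all triangles in $\tilde O(\sqrt n)$ rounds, and Chang and Saranurak~\cite{CS19} in $\tilde O(n^{1/3})$ rounds. Deterministic listing was achieved in $n^{2/3+o(1)}$ rounds by Chang and Saranurak~\cite{CS20}, and then in $n^{1/3+o(1)}$ rounds by Censor-Hillel, Leitersdorf and Vulakh~\cite{CLV22}. These four works all need two substantial tools: a distributed expander decomposition and a routing scheme for expanders. We are not aware of an earlier proof of the bounds of~\cite{IL17} that avoids these tools, other than the original one.

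\begin{table}[tb]
\centering
\small
\begin{tabular}{lllll}
\toprule
Paper & Rounds & Problem & Randomized & Expanders\\
\midrule
Izumi and Le Gall~\cite{IL17} & $O(n^{2/3}(\log n)^{2/3})$ & Finding & yes & no\\
Izumi and Le Gall~\cite{IL17} & $O(n^{3/4}\log n)$ & Listing & yes & no\\
Chang et al.~\cite{CPZ19} & $\tilde O(\sqrt n)$ & Listing & yes & yes\\
Chang and Saranurak~\cite{CS19} & $\tilde O(n^{1/3})$ & Listing & yes & yes\\
Chang and Saranurak~\cite{CS20} & $n^{2/3+o(1)}$ & Listing & no & yes\\
Censor-Hillel et al.~\cite{CLV22} & $n^{1/3+o(1)}$ & Listing & no & yes\\
\midrule
This paper (Theorem~\ref{th:one}) & $O(n^{2/3})$ & Listing & no & no\\
This paper (Theorem~\ref{th:sqrt}) & $O(\sqrt n\log n)$ & Listing & no & no\\
\bottomrule
\end{tabular}
\caption{Upper bounds in the CONGEST model. The last column shows whether expander decomposition and routing are used, and $\tilde O$ hides polylogarithmic factors.}
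\label{table:comparison}
\end{table}

\paragraph{Technical contribution.}
We derive both results of Izumi and Le Gall from one deterministic procedure. Suppose that the nodes are split into blocks according to their identifiers, and that every node has at most $r$ neighbors in each block. In $5r$ rounds the procedure deletes edges so that every node has at most $n/r$ neighbors left in each block, and it lists every triangle that it destroys. The bound $n/r$ holds because an $n$-element set contains at most $n/r$ disjoint subsets of size $r$.

With identifiers $0,\dots,n-1$ and blocks of size $r\approx n^{2/3}$, one call leaves a graph of maximum degree $O(n^{2/3})$, in which adjacency lists can simply be exchanged. This lists all triangles in $O(n^{2/3})$ rounds (Theorem~\ref{th:one}) and already implies both results. The proof uses no probability, no classification of triangles, no recursion and no outside theorem. With $r\approx\sqrt{2n}$, a call halves the bound on the number of neighbors per block, so we can merge the blocks in pairs and repeat. This gives $O(\sqrt n\log n)$ rounds (Theorem~\ref{th:sqrt}), which matches the exponent of~\cite{CPZ19} deterministically. The algorithms of~\cite{CS19,CLV22} remain faster; our contribution is the simplicity of the argument.

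Several ingredients come from earlier work. Blocks of identifiers were used for triangle listing by Dolev, Lenzen and Peled~\cite{DLP12}. In the second algorithm of~\cite{IL17}, a node collects a slice of each neighbor's adjacency list and reports triangles to which it need not belong. In the third, a node prunes the candidates that it sends to a neighbor by looking at common neighbors in a small set, and a counting argument limits the number of overloaded links. We use both ideas. Deleting edges whose triangles have been listed, and repeating on the rest, is the outer loop of~\cite{CPZ19}. Balancing load greedily in identifier order, while passing on only a short state, appears in~\cite{CLV22}. What we believe to be new is the way the nodes of a block share the work for the triangles that meet their own block (Section~\ref{sub:thin}), together with the merging of blocks.

For completeness, Section~\ref{sec:LB} also reproves the lower bounds of~\cite{IL17}. The hard distribution and the strategy are theirs, and Pandurangan, Robinson and Scquizzato~\cite{PRS16} had earlier obtained $\Omega(n^{1/3}/\log^3 n)$. We only replace the entropy computation by a standard union bound.

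\paragraph{Other related works.}
Huang, Pettie, Zhang and Zhang~\cite{HPZZ} list triangles in $O(\Delta/\log n+\log\log\Delta)$ rounds with high probability, where $\Delta$ is the maximum degree. The complexity of deciding whether a triangle exists remains open. Assadi and Sundaresan~\cite{AS25} proved a lower bound of $\Omega(\log\log n)$ rounds, which Danieli and Waizer~\cite{DW26} recently raised to $\Omega(\log n/\log\log n)$.

%==============================================
\section{Preliminaries}\label{sec:prelim}
%==============================================
\paragraph{Graph-theoretic notations.}
The network is a simple undirected graph $G=(V,E)$ with $n=|V|\ge 2$. All subgraphs of $G$ have vertex set $V$. We write $T(H)$ for the set of triangles of a graph $H$, viewed as unordered triples of nodes.

\paragraph{Communication model.}
In each round of the CONGEST model, a node may send a separate $O(\log n)$-bit message to each of its neighbors. A list of at most $r$ identifiers thus crosses an edge in $r$ rounds. At the start a node knows $n$, its own identifier and those of its neighbors (learning the latter would cost one round). We say that the network \emph{knows} a subgraph $H$ if each node knows its neighbors in $H$.

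We identify nodes with their identifiers and, following~\cite{IL17}, take $V=\{0,\dots,n-1\}$. Theorem~\ref{th:sqrt} and Proposition~\ref{prop:thin} need only $V\subseteq\{0,\dots,2^w-1\}$ for a commonly known $w=O(\log n)$.

In the CONGEST clique model, which appears only in Section~\ref{sec:LB}, messages may also be sent between non-adjacent nodes.

\paragraph{Triangle finding and listing in the CONGEST model.}
Each node $i$ outputs a set $T_i$ of triples. A run solves \emph{triangle listing} if $\bigcup_i T_i=T(G)$. It solves \emph{triangle finding} if $\bigcup_i T_i$ is a subset of $T(G)$ that is nonempty whenever $T(G)$ is nonempty; an empty output stands for ``not found''. A listing algorithm is therefore also a finding algorithm.

%==============================================
\section{Upper Bounds}\label{sec:UB}
%==============================================
Each of the next two theorems implies both Theorem 1 and Theorem 2 of~\cite{IL17}, with success probability~$1$.

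\begin{theorem}\label{th:one}
In the CONGEST model with identifiers $0,\dots,n-1$, triangle listing, and hence triangle finding, can be solved deterministically in $O(n^{2/3})$ rounds.
\end{theorem}

\begin{theorem}\label{th:sqrt}
In the CONGEST model with distinct identifiers of $w=O(\log n)$ bits, triangle listing, and hence triangle finding, can be solved deterministically in $O(\sqrt n\log n)$ rounds.
\end{theorem}

Both follow from one proposition. Below, a \emph{partition into blocks} is a partition of $V$ in which the block of a node is a commonly known function of its identifier.

\begin{proposition}\label{prop:thin}
Let $\Bb$ be a partition into blocks and $r\ge1$ a commonly known integer. Suppose that the network knows a subgraph $H$ of $G$ in which every node has at most $r$ neighbors in each block. There is a deterministic $5r$-round algorithm after which the network knows a subgraph $H'$ of $H$ such that:
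\begin{itemize}
\item[(a)] in $H'$, every node has at most $n/r$ neighbors in each block;
\item[(b)] every triangle in $T(H)\setminus T(H')$ has been output, and every output is a triangle of $H$.
\end{itemize}
\end{proposition}

We first deduce the theorems and then prove the proposition in Section~\ref{sub:thin}. Note that the triangles of a known subgraph of maximum degree at most $d$ can be listed in $d$ rounds, by exchanging its adjacency lists between neighbors.

\begin{proof}[Proof of Theorem~\ref{th:one}]
Let $r=\ceil{n^{2/3}}$ and cut $\{0,\dots,n-1\}$ into $\ceil{n/r}$ intervals of size at most $r$. Apply Proposition~\ref{prop:thin} to $H=G$ with these blocks. The remaining graph $H'$ has maximum degree at most $\ceil{n/r}\cdot n/r\le 2n^{2/3}$, and we list its triangles by exchanging adjacency lists. All other triangles of $G$ have already been output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sqrt}]
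Let $r=\ceil{\sqrt{2n}}$, so that $2n/r\le r$. For $0\le p\le w$, let $\Bb_p$ group the nodes $j$ by the value of $\lfloor j/2^p\rfloor$. We construct $G=H_0\supseteq H_1\supseteq\dots\supseteq H_w$ so that in $H_p$ every node has at most $r$ neighbors in each block of $\Bb_p$. This holds for $p=0$, where the blocks are singletons. Given $H_p$, apply Proposition~\ref{prop:thin} to $H_p$ and $\Bb_p$, and call the result $H_{p+1}$. A block of $\Bb_{p+1}$ is the union of at most two blocks of $\Bb_p$, so in $H_{p+1}$ a node has at most $2n/r\le r$ neighbors in it, as required.

Since $\Bb_w$ has a single block, $H_w$ has maximum degree at most $r$, and we list its triangles by exchanging adjacency lists. Every other triangle of $G$ lies in some $T(H_p)\setminus T(H_{p+1})$ and has already been output. The total number of rounds is $(5w+1)r=O(\sqrt n\log n)$.
\end{proof}

%==============================================
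\subsection{Thinning the graph: Proof of Proposition~\ref{prop:thin}}\label{sub:thin}
%==============================================
Throughout this subsection, adjacency refers to the input graph $H$, and $\Nn(j)$ is the set of neighbors of $j$ in $H$.

\paragraph{Key definition and outline of our approach.}
For a node $j$ and a block $B$, the \emph{star} $(j,B)$ has \emph{center} $j$, and its \emph{leaves} are the elements $k_1<\dots<k_s$ of $\Nn(j)\cap B$. By assumption $s\le r$.

First, every node of $B$ learns $\Nn(l)\cap B$ from each of its neighbors $l$. A leaf adjacent to $l$ then knows \emph{all} common neighbors of $j$ and $l$ in $B$. To list all triangles $\{j,k,l\}$ with $k\in B$, it only has to ask $j$ whether $l\in\Nn(j)$. So it is enough that one leaf asks about each $l$, and the whole star needs at most $n$ questions.

The leaves share these questions greedily. In its turn, a leaf takes the $r$ smallest of its neighbors that have not yet been taken, or all of them if there are fewer. It can describe its choice by a single \emph{cutoff} $c_i\in V\cup\{\infty\}$, which announces that every node of
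\[
P_i=\{\,l\in\Nn(k_i) \mid l<c_i\,\}
\]
has now been taken. If $c_i=\infty$, all triangles on the edge $\{j,k_i\}$ get listed, and this edge can be deleted. Otherwise $k_i$ has used up $r$ of the $n$ possible questions.

\paragraph{Full description and analysis.}
The algorithm is given in Figure~\ref{fig:thin}. Each edge belongs to two stars, one centered at each endpoint. The graph $H'$ consists of the edges of $H$ that are deleted in neither.

\begin{figure}[ht]
\centering
\fbox{
\begin{minipage}{15cm}
\begin{itemize}
\item[1.] Each node $l$ sends to each neighbor $k$ the set $\Nn(l)\cap B$, where $B$ is the block containing $k$.
\end{itemize}
All stars $(j,B)$ then run Steps 2--4 in parallel. Let $k_1<\dots<k_s$ be the leaves.
\begin{itemize}
\item[2.] For $i=1,\dots,s$ in turn, leaf $k_i$ computes
\[
U_i=\Nn(k_i)\setminus(P_1\cup\dots\cup P_{i-1}).
\]
Its cutoff $c_i$ is the $(r+1)$-th smallest element of $U_i$, or $\infty$ if $|U_i|\le r$. It sends $c_i$ to $j$, which forwards it to all the leaves.
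\item[3.] Each leaf $k_i$ sends $Q_i=\{l\in U_i\mid l<c_i\}$ to $j$, which replies with $Q_i\cap\Nn(j)$. For every $l$ in the reply and every $k\in\Nn(j)\cap\Nn(l)\cap B$, leaf $k_i$ outputs $\{j,k,l\}$.
\item[4.] For each $i$ with $c_i=\infty$, nodes $j$ and $k_i$ delete the edge $\{j,k_i\}$.
\end{itemize}
\end{minipage}
}
\caption{Algorithm $\Thin(H,\Bb,r)$. Here $P_h=\{l\in\Nn(k_h)\mid l<c_h\}$.}
\label{fig:thin}
\end{figure}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Fix a star $(j,B)$. By definition, $Q_i=P_i\setminus(P_1\cup\dots\cup P_{i-1})$. Hence
\begin{equation}\label{eq:partition}
Q_1,\dots,Q_s \text{ are pairwise disjoint, and their union is } P_1\cup\dots\cup P_s .
\end{equation}
By the choice of the cutoff, $|Q_i|\le r$, with equality whenever $c_i\ne\infty$.

\medskip\noindent\emph{The leaves have the information they need.}
In Step 1, leaf $k_i$ receives $\Nn(j)\cap B$, so it knows $k_1,\dots,k_s$ and its own index $i$. It also receives $\Nn(l)\cap B$ for every $l\in\Nn(k_i)$. For such an $l$ and for $h<i$,
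\[
l\in P_h \iff k_h\in\Nn(l)\cap B \ \text{ and }\ l<c_h .
\]
Thus $k_i$ can compute $U_i$ once it has received $c_1,\dots,c_{i-1}$. Since $Q_i\subseteq\Nn(k_i)$, it also knows the sets $\Nn(j)\cap\Nn(l)\cap B$ used in Step 3. Both $j$ and $k_i$ know $c_i$, so Step 4 needs no communication.

\medskip\noindent\emph{Round complexity.}
Step 1 takes $r$ rounds. For Step 2 we allot two rounds to each index $i\le r$. For Step 3 we allot $r$ rounds to the questions and $r$ rounds to the replies. In each round of Steps 2 and 3, either all messages go from leaves to centers or all go from centers to leaves. An ordered pair of neighbors $(j,k)$ is a center and a leaf, in that order, of exactly one star. So each edge carries at most one message per direction per round, and the total is $5r$ rounds.

\medskip\noindent\emph{Property (a).}
If the edge $\{j,k_i\}$ is in $H'$, then $c_i\neq\infty$, and so $|Q_i|=r$. By~\eqref{eq:partition} the sets $Q_i$ are disjoint subsets of $V$. This can therefore happen for at most $n/r$ indices $i$.

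\medskip\noindent\emph{Property (b).}
Every output $\{j,k,l\}$ satisfies $l\in\Nn(j)$ and $k\in\Nn(j)\cap\Nn(l)$, so it is a triangle of $H$. Now take a triangle in $T(H)\setminus T(H')$. One of its edges was deleted in some star $(j,B)$, so in the notation of that star the triangle is $\{j,k_i,l\}$ with $c_i=\infty$. Then $l\in\Nn(k_i)=P_i$, and by~\eqref{eq:partition} we have $l\in Q_h$ for some $h$. As $l\in\Nn(j)$, the reply to $k_h$ contains $l$. As $k_i\in\Nn(j)\cap\Nn(l)\cap B$, leaf $k_h$ outputs $\{j,k_i,l\}$.
\end{proof}

%==============================================
\section{Lower Bounds}\label{sec:LB}
%==============================================
We now reprove the lower bounds of~\cite{IL17}. We work in the CONGEST clique model, so the bounds also hold in the CONGEST model. The input is the random graph $G(n,1/2)$ on $V=\{0,\dots,n-1\}$, and $n$ is sufficiently large.

\begin{theorem}[Izumi and Le Gall~\cite{IL17}]\label{th:LB}
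Every triangle listing algorithm with error probability less than $1/32$ takes $\Omega(n^{1/3}/\log n)$ rounds in expectation on $G(n,1/2)$.
\end{theorem}

For a set $S$ of triples, let $\Pp(S)$ be the set of pairs contained in some triple of $S$. Let $b=O(\log n)$ be such that there are at most $2^b$ possible messages, counting silence as one of them.

\begin{lemma}\label{lma:count}
For every algorithm $\Aa$ and every integer $R\ge0$, the following event has probability at most $n2^{-n}$ on $G(n,1/2)$: the run ends within $R$ rounds, and some node $i$ outputs a set $T_i\subseteq T(G)$ with $|\Pp(T_i)|\ge n(Rb+2)$.
\end{lemma}
\begin{proof}
Fix the random bits of $\Aa$. In runs that end within $R$ rounds, $T_i$ is determined by the edges at $i$ and the messages that $i$ receives. It therefore belongs to a family of at most $2^{n(Rb+1)}$ sets, and this family does not depend on $G$. A fixed set $S$ satisfies $S\subseteq T(G)$ with probability $2^{-|\Pp(S)|}$. A union bound over the nodes, and over the sets $S$ in their families with $|\Pp(S)|\ge n(Rb+2)$, gives $n\cdot 2^{n(Rb+1)}\cdot2^{-n(Rb+2)}=n2^{-n}$.
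\end{proof}

We also use the well-known fact that a graph with $m$ edges has at most $m^{3/2}$ triangles (see~\cite{Rivin02} for the sharp constant). Indeed, a node of degree $d$ lies in at most $\min(d^2,m)\le d\sqrt m$ triangles. These bounds sum to $2m^{3/2}$, and each triangle is counted three times.

\begin{proof}[Proof of Theorem~\ref{th:LB}]
Let $N=\binom n3$ and $t=N/(16n)=\Theta(n^2)$. The number of triangles is at most $N$ and has mean $N/8$, so it is at least $N/16$ with probability at least $1/15$. Let $F$ be the event that $|T(G)|\ge N/16$ and the run is correct. Then $\Pr[F]\ge 1/15-1/32>1/30$.

On $F$, some node $i$ outputs at least $t$ triangles, and so $|\Pp(T_i)|\ge t^{2/3}$. Let $R$ be the largest integer with $n(Rb+2)\le t^{2/3}$; then $R=\Omega(n^{1/3}/\log n)$. By Lemma~\ref{lma:count}, the run lasts more than $R$ rounds with probability at least $1/30-n2^{-n}$. Its expected length is therefore $\Omega(R)$.
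\end{proof}

In \emph{local} triangle listing, each node must output all the triangles that contain it.

\begin{proposition}[Izumi and Le Gall~\cite{IL17}]\label{prop:local}
Every local triangle listing algorithm with error probability less than $1/32$ takes $\Omega(n/\log n)$ rounds in expectation on $G(n,1/2)$.
\end{proposition}
\begin{proof}
Define $t$ and $F$ as above. On $F$, some node $i$ lies in at least $t$ triangles and outputs all of them. Their edges opposite to $i$ are distinct, so $|\Pp(T_i)|\ge t$. We conclude as before, taking for $R$ the largest integer with $n(Rb+2)\le t$, which is $\Omega(n/\log n)$.
\end{proof}

\end{document}
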